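# RECOVERING THE CENTRAL MEAN SUBSPACE FROM ONE GENERIC VECTOR

Claude

*Autonomous unpublished manuscript*

Cook and Li (2002) showed that, under a linearity condition on the predictors, one vector in the central mean subspace (CMS) generates others. We determine how much a single vector can generate. Under the linearity condition, when the reduced predictor has a density with an exponential moment, their iteration yields the whole CMS either from almost every starting vector or from none. The second case occurs exactly when the density and the mean function share a continuous symmetry of a kind that we identify. We then remove both the linearity condition and the symmetric exceptions, for standardized predictors with exponential tails and thin-shell marginals. These include all log-concave predictors. With $p$ predictors, an enlarged iteration uses $O(p)$ observations and polynomial time to find a subspace of bounded dimension that nearly contains the CMS. This holds for every Lipschitz mean function of a fixed number of indices whose signal is bounded below in each index direction. The starting vector may carry any fixed bounded error, but its remaining part, which lies in the CMS, must avoid a set of small probability. The constants are free of $p$ but are not explicit.

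*Key words and phrases.* Central mean subspace, exhaustiveness, iterative Hessian transformation, Laplacian algebra, linearity condition, multi-index model.

## 1. Introduction.

Let $Y$ be a response and $\mathbf Z$ a standardized $p\times1$ predictor. The central mean subspace of Cook and Li (2002) is the smallest subspace onto which $\mathbf Z$ can be projected without changing $\mathrm E(Y|\mathbf Z)$. Under a linearity condition on $\mathbf Z$, Cook and Li proved that if $\delta$ belongs to the CMS then so does

$$\mathrm E[\{u(\delta^T\mathbf Z)Y+v(\delta^T\mathbf Z)\}\mathbf Z] \tag{1.1}$$

for any functions $u$ and $v$ for which the expectation exists. They called these COZY vectors and proposed iterating (1.1) from a priming vector $\delta_0$. Their iterative Hessian transformation (IHT), studied further by Cook and Li (2004), is one such scheme. The proposal suggests that finding a whole subspace may be no harder than finding one vector in it. Whether the iteration reaches the whole CMS was left open.

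The question is important because the CMS can be very hard to find without a priming vector. Methods that avoid the linearity condition use smoothing or nonconvex estimating equations, and their basic theory holds $p$ fixed [Xia et al. (2002), Li and Dong (2009), Ma and Zhu (2012)]. Even for normal predictors, there are smooth links for which statistical query and low-degree algorithms need a sample size exceeding any prescribed power of $p$ [Damian et al. (2024), Damian, Lee and Bruna (2025)].

For normal or Boolean predictors it is known that directions already found can expose others, provided the link has a suitable staircase form [Abbe, Boix-Adserà and Misiakiewicz (2022), Troiani et al. (2024)]. A random shift of the predictors makes normal single-index models easy [Cornacchia, Mikulincer and Mossel (2025)]. Bruna and Hsu (2025) survey this literature. Closest to our second method is that of Diakonikolas et al. (2025), who use conditional moments of normal predictors to grow a subspace larger than the target and then search inside it. We borrow that strategy. Diakonikolas, Kane and Ma (2026) extract subspaces from moment tensors to learn classes of multi-index models under log-concave distributions. We know of no earlier result showing that one vector suffices for arbitrary Lipschitz links and predictors of unknown log-concave distribution.

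In Section 2 we define the span generated by a priming vector. In Section 3 we keep the linearity condition and, assuming a density with an exponential moment, characterize the regressions for which this span is generically the CMS. In Section 4 we replace the linearity condition by tail and thin-shell conditions. There we show that one generic vector and $O(p)$ observations suffice for every Lipschitz link with a fixed number of indices and signal in each. Section 5 describes the limits of these results. Proofs are in the Appendix.

## 2. The span generated by a priming vector.

We observe $n$ independent copies of $(Y,\mathbf Z)$, where $\mathrm E\mathbf Z=0$, $\mathrm{Var}(\mathbf Z)=I_p$ and $\mathrm EY^4<\infty$. The standardization is treated as known. We write $\mathcal S(A)$ for the column space of $A$, $P_{\mathcal S}$ for the projection onto $\mathcal S$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. Euclidean and operator norms are denoted by $|\cdot|$ and $\|\cdot\|$. Throughout, $\gamma$ is a $p\times k$ matrix with orthonormal columns and $\mathbf U=\gamma^T\mathbf Z$.

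### 2.1. *Conditions.*

In Sections 2 and 3, $\gamma$ is a basis of the CMS, $k\ge2$, and $\mathrm E(Y|\mathbf Z)=f(\mathbf U)$. Consider the following conditions.

C.1: $\mathrm E(\mathbf Z|\mathbf U)$ is linear in $\mathbf U$.

C.2: $\mathrm{Var}(\mathbf Z|\mathbf U)$ is uncorrelated with $Y$.

C.3: $\mathbf U$ has a density $\rho$, and $\mathrm E e^{c|\mathbf U|}<\infty$ for some $c>0$.

Principal Hessian directions [Li (1992)] rely on C.1 and C.2. We assume C.1 and C.3 until Section 4, and never use C.2.

### 2.2. *The COZY span.*

Identify the CMS with $\mathbb R^k$ through $\gamma$. For $\delta=\gamma w$ and polynomial $u$ and $v$, the vectors (1.1) are the linear combinations of the gradients of the moment polynomials

$$M_{\ell j}(w)=\mathrm E\{Y^\ell(w^T\mathbf U)^j\},\qquad \ell=0,1,\quad j\ge0. \tag{2.1}$$

**DEFINITION 1.** The *COZY span* $\mathcal C(x)$ of $x\in\mathbb R^k$ is the smallest subspace that contains $x$ and is mapped into itself by every $\nabla M_{\ell j}$.

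By polarization, $\mathcal C(x)$ is generated from $x$ by the multilinear maps

$$(w_1,\dots,w_j)\mapsto \mathrm E\{Y^\ell(w_1^T\mathbf U)\cdots(w_j^T\mathbf U)\mathbf U\},\qquad \ell=0,1,\quad j\ge0. \tag{2.2}$$

**PROPOSITION 1.** *Let $m=\max_x\dim\mathcal C(x)$. Call $x$ regular if $\dim\mathcal C(x)=m$, and singular otherwise. The singular points form a proper algebraic subset of $\mathbb R^k$. On the regular set, the projection $\Pi(x)$ onto $\mathcal C(x)$ is smooth, and it agrees with a rational function on a dense open subset. If $x$ is regular, then regular points are dense in $\mathcal C(x)$ and each of them has COZY span $\mathcal C(x)$.*

Cook and Li prime the iteration with the least squares vector $\beta=\mathrm E(Y\mathbf U)$. By (2.2), $\mathcal C(\beta)$ is unchanged when $Y$ is replaced by the residual $Y-\beta^T\mathbf U$. Varying the linear trend with the residual held fixed is therefore the same as varying the priming vector. Proposition 1 and Theorems 1 and 2 concern only the law of $(Y,\mathbf U)$, so they apply to the residual as well.

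Once exhaustiveness is known, estimation is routine. Suppose that the law of $(Y,\mathbf U)$ is fixed, $p/n\to0$, and the moment condition D.1 of Section 4 holds. If $\mathcal C(x)=\mathbb R^k$, finitely many applications of (2.2) produce a spanning set. Written with $\mathbf Z$ in place of $\mathbf U$, each map has norm bounded independently of $p$, and its sample version on a fresh fraction of the data has error $O_P(\sqrt{p/n})$. Starting from $\gamma x$, the $k$ leading singular vectors of the resulting collection therefore estimate the CMS at this rate.

## 3. Exhaustiveness under the linearity condition.

If $\rho$ and $f$ are both spherically symmetric, then $\mathcal C(x)$ is the line through $x$ and the iteration finds nothing new. We show that every generic failure has a similar cause.

### 3.1. *Population structure.*

The relevant notion of symmetry is due to Mendes and Radeschi (2020).

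**DEFINITION 2.** A *Laplacian algebra* is an algebra $\mathcal B$ of real polynomials on $\mathbb R^k$ that contains $1$ and $|x|^2$ and is closed under the Laplacian $\Delta$. A function is *basic* for $\mathcal B$ if it agrees almost everywhere with a function measurable with respect to the $\sigma$-field generated by $\mathcal B$. We say that $\mathcal B$ *has sections* if almost every point lies in a proper subspace that is mapped into itself by $\nabla q$ for all $q\in\mathcal B$.

The invariant polynomials of a group of rotations form a Laplacian algebra, and its basic functions are the invariant functions. In general the role of the orbits is played by the common level sets of $\mathcal B$, which partition each sphere. When $\mathcal B$ has sections, the generic level set has positive dimension. For groups, sections of this kind were studied by Gorodski, Olmos and Tojeiro (2004).

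**THEOREM 1.** *Assume* C.1 *and* C.3. *The following statements are equivalent:*

(i) *$\mathcal C(x)\ne\mathbb R^k$ for every $x$;*

(ii) *$\mathcal C(x)\ne\mathbb R^k$ for all $x$ in a set of positive Lebesgue measure;*

(iii) *there is a Laplacian algebra with sections for which both $\rho$ and $\rho f$ are basic.*

Thus no accidental cancellation of moments can defeat a generic priming vector. The proof also shows that the COZY span, although built from averages alone, contains the local gradients that smoothing methods try to estimate.

**THEOREM 2.** *Assume* C.1 *and* C.3. *Suppose that $\rho>0$ and $f$ is continuously differentiable on an open set $D$. Then $\nabla f(y)\in\mathcal C(x)$ for every regular $x$ and every $y\in D\cap\mathcal C(x)$.*

**COROLLARY 1.** *Assume* C.1 *and* C.3, *and suppose that $\{\rho>0\}$ is open and convex. If $f$ is continuous and piecewise affine with finitely many polyhedral pieces, then $\mathcal C(x)=\mathbb R^k$ for every $x$ outside a proper algebraic set.*

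The corollary covers, for example, mean functions given by rectified linear networks of any depth.

### 3.2. *Illustrations.*

When $m=1$, the algebra constructed in the proof consists of radial polynomials, so $\rho$ and $\rho f$ are spherically symmetric. Taking $Y=0$ recovers, under C.3, Eaton's (1986) characterization of spherical distributions. When $k=2$ this is the only exception.

Consider the model $Y=\alpha_1^T\mathbf U+g(\alpha_2^T\mathbf U)+\text{error}$ of Cook and Li (2002, Section 4.3), with $\rho>0$ on the plane. If $g$ is not affine, the mean of the residual is not radial. The iteration primed by least squares is then exhaustive unless $\beta$ lies on one of finitely many lines determined by the residual and $\rho$. This remains true when $\mathbf Z$ is normal and $g$ is a Hermite polynomial of high degree in a unit index, although the matrix used by IHT is then zero.

Larger $k$ allows other exceptions. Let $\mathbf U$ range over the symmetric $d\times d$ matrices of trace zero, and let $\rho$ and $f$ depend only on the eigenvalues. Every matrix in $\mathcal C(x)$ is then diagonal in an eigenbasis of $x$, so at most $d-1$ of the $d(d+1)/2-1$ dimensions are found.

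Some exceptions have level sets that are not orbits of any group. If $q$ is one of the inhomogeneous isoparametric quartics of Ferus, Karcher and Münzner (1981), then $\mathbb R[|x|^2,q]$ is a Laplacian algebra whose sections are the planes spanned by $x$ and $\nabla q(x)$.

## 4. Recovery without the linearity condition.

We now drop C.1 and C.3. The vectors (1.1) may then leave the CMS, and their exact span may be all of $\mathbb R^p$. The aim becomes a subspace that nearly contains the CMS and whose dimension does not grow with $p$.

### 4.1. *Conditions.*

Fix $K\ge1$ and a sequence $\omega(s)\downarrow0$.

D.1: $\mathrm EY^4\le K$, and $\mathrm E\exp(|w^T\mathbf Z|/K)\le2$ for every unit vector $w$.

D.2: $\mathrm E(|P\mathbf Z|^2/s-1)^2\le\omega(s)$ for every orthogonal projection $P$ of rank $s$.

Condition D.2 asks that the thin-shell property of Diaconis and Freedman (1984) hold for all marginals. Neither condition refers to the CMS. Under D.1, condition D.2 holds for predictors with independent coordinates. Every log-concave $\mathbf Z$ meets the requirements on the predictors with universal $K$ and $\omega$, by the thin-shell theorem of Klartag (2007). Letwin (2026) gives $\omega(s)=8/s$.

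### 4.2. *An enlarged iteration.*

For a constructed response $F$, let

$$b(F)=\mathrm E(F\mathbf Z),\qquad H(F)=\mathrm E\{F(\mathbf Z\mathbf Z^T-I_p)\}.$$

Choose an integer $T$, split the sample into $T$ equal batches, and set $\mathcal W_0=\mathcal S(\delta_0)$. For $t=1,\dots,T$, proceed as follows.

1. Choose a $1/T$-net of the unit ball of $\mathcal W_{t-1}$ with at most $(3T)^{\dim\mathcal W_{t-1}}$ points.
2. For each net point $w$, each $\ell\in\{0,1\}$ and each $0\le j\le T$, form $F=Y^\ell(w^T\mathbf Z)^j$. Replace $F$ by zero when $|F|>T$ or $|\mathbf Z|^2>Tp$.
3. Compute the sample versions $\hat b(F)$ and $\hat H(F)$ from batch $t$.
4. Let $\mathcal W_t$ be spanned by $\mathcal W_{t-1}$, the vectors $\hat b(F)$, and the $\min(2T,p)$ eigenvectors of each $\hat H(F)$ with largest absolute eigenvalues.

The output is $\widehat{\mathcal W}=\mathcal W_T$. Its dimension is bounded by a function of $T$. For fixed $T$ and $n\ge p$, the cost is $O(np^2)$ operations and a bounded number of $p\times p$ eigendecompositions.

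### 4.3. *Main result.*

For a subspace $\mathcal S$, let

$$R_L(\mathcal S)=\inf\{\mathrm E[Y-g(P_{\mathcal S}\mathbf Z)]^2:\ g\text{ is }L\text{-Lipschitz}\}.$$

The first conclusion below requires no model for $Y$. The second uses one further condition.

D.3: $\mathrm E(Y|\mathbf Z)=f(\mathbf U)$, where $f$ is $L$-Lipschitz and $\mathrm E\,\mathrm{Var}\{f(\mathbf U)|\mathbf U-ee^T\mathbf U\}\ge\eta$ for every unit vector $e\in\mathbb R^k$.

The inequality says that no direction of $\mathcal S(\gamma)$ can be discarded. It implies that $\mathcal S(\gamma)$ is the CMS whenever the CMS exists. The other features of $Y|\mathbf Z$ may depend on all of $\mathbf Z$.

**THEOREM 3.** *Fix $k,K,L,\omega$, numbers $\varepsilon,\eta>0$, and an absolutely continuous probability distribution $\pi$ on $\mathbb R^k$. There are constants $T$ and $C$, depending only on these, with the following property.*

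*Take any $p$, any regression satisfying* D.1 *and* D.2, *any $\gamma$, any $a\in\mathbb R^p$ with $|a|\le K$, and any $n\ge Cp$. For all $\theta$ outside a set of $\pi$-probability at most $\varepsilon$, the iteration primed with*

$$\delta_0=a+\gamma\theta$$

*satisfies both of the following with probability at least $1-\varepsilon$:*

(i) *$\widehat{\mathcal W}$ contains a subspace $\mathcal S$ with $\dim\mathcal S\le k$ and $R_L(\mathcal S)\le R_L(\mathcal S(\gamma))+\varepsilon$;*

(ii) *if* D.3 *holds, then $\|Q_{\widehat{\mathcal W}}\gamma\|\le\varepsilon$.*

The method is given $\delta_0$, but not $a$ or $\theta$. Since $\pi$ may be concentrated on any small ball, $\delta_0$ may be nearly orthogonal to the CMS.

**COROLLARY 2.** *In the setting of Theorem* 3, *suppose that $\mathbf Z$ is log-concave and* D.3 *holds. Then $T$ and $C$ can be chosen so that, with the same probabilities, a least squares search over a bounded number of candidates in $\widehat{\mathcal W}$ on one further batch returns a subspace $\widehat{\mathcal S}$ with $\|P_{\widehat{\mathcal S}}-\gamma\gamma^T\|\le\varepsilon$.*

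Cook and Li (2002) observed in simulations that IHT needs a linear trend. A generic trend is enough to prime the enlarged iteration, even though the least squares vector need no longer lie in the CMS.

**COROLLARY 3.** *Let $(Y,\mathbf Z)$ satisfy* D.1 *and* D.2, *and suppose that the observed response is $Y_\theta=Y+\theta^T\mathbf U$. Let $\delta_0$ be the sample mean of $Y_\theta\mathbf Z$ on one further batch. Then the conclusions of Theorem* 3 *hold for $Y_\theta$, with* (ii) *asserted for those $\theta$ at which $Y_\theta$ satisfies* D.3.

The order of the sample size cannot be reduced. Take normal predictors, a binary response, $k=2$, $a=0$ and a uniformly random $\gamma$. Given $\delta_0$, locating the second direction requires order $p$ bits, and the responses supply at most $n$. The eigenvectors in step 4 also serve a purpose: in the symmetric examples of Section 3 with normal predictors, the population vectors $b(F)$ alone never span the CMS.

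### 4.4. *Why one vector suffices.*

Theorem 3 rests on a rigidity property, which we state in Hilbert space so that it is free of the dimension. Let $\mathcal F$ be a countable family of continuous homogeneous polynomials on a real Hilbert space $\mathcal H$, all of whose Hessians are compact operators. Call a closed subspace $\mathcal W$ *stable* if it contains $\nabla\Phi(x)$ and the range of $\nabla^2\Phi(x)$ for all $x\in\mathcal W$ and $\Phi\in\mathcal F$.

**PROPOSITION 2.** *Let $a\in\mathcal H$ and let $\gamma:\mathbb R^k\to\mathcal H$ be linear. There is a closed subspace $\mathcal G$ such that:*

(i) *for almost every $\theta$, every stable subspace containing $a+\gamma\theta$ contains $\mathcal G$;*

(ii) *$\Phi(x)=\Phi(P_{\mathcal G}x)$ for all $\Phi\in\mathcal F$ and all $x\in\mathcal V=\mathcal G+\mathcal S(a,\gamma)$.*

We apply this to the homogeneous terms of the generating functions

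$$\Phi^F(x)=\mathrm E\{F\exp(x^T\mathbf Z-|x|^2/2)\},\qquad F=1,Y. \tag{4.1}$$

Part (ii) then says that any part of the index missed by the iteration is normal, is independent of the part found, and has no effect on the mean.

## 5. Discussion.

Under the conditions of Section 4, the difficulty of estimating the CMS from $O(p)$ observations lies in obtaining one generic vector correlated with it. Such a vector can come from a linear trend, as in Corollary 3, or from a second response with a generic trend in the same indices.

Some genericity is needed. With normal predictors and $f(y)=f_1(y_1)+f_2(y_2)$, knowing the first index exactly still leaves a single-index problem with no priming vector. We do not give a way to obtain a useful $\delta_0$ in every regression, and the lower bounds cited in the Introduction indicate that no efficient way exists with $O(p)$ observations.

The proof of Theorem 3 uses compactness. It settles the dependence on $p$, but it gives no rate in $\varepsilon$ and no practical value of $T$. Effective bounds, and the case of growing $k$, remain open.

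## APPENDIX: PROOFS

**PROOF OF PROPOSITION 1.** Iterating (2.2) gives countably many polynomial maps whose values at $x$ span $\mathcal C(x)$. The singular points are the common zeros of their $m\times m$ minors. Near a regular point, $\Pi=B(B^TB)^{-1}B^T$, where $B(x)$ consists of $m$ of these maps. This formula holds on the dense open set where $\det B^TB\ne0$.

If $y\in\mathcal C(x)$ then $\mathcal C(y)\subseteq\mathcal C(x)$, with equality when $y$ is regular. If $x$ is regular, the singular points of $\mathcal C(x)$ form an algebraic subset that omits $x$, so they are nowhere dense in $\mathcal C(x)$. □

Let $\mathcal A$ be the set of polynomials $q$ such that $\nabla q(x)\in\mathcal C(x)$ at every regular $x$. It is an algebra containing $1$, $|x|^2$ and all $M_{\ell j}$.

Call a smooth curve of regular points *horizontal* if $\dot x(t)\perp\mathcal C(x(t))$. The integral curves of the fields $(I-\Pi(x))z$, $z\in\mathbb R^k$, are horizontal. Hence a polynomial lies in $\mathcal A$ exactly when it is constant on all horizontal curves.

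The next proof adapts the focal point argument from the theory of isoparametric and Riemannian foliations [see Alexandrino and Radeschi (2015)].

**LEMMA 1.** *$\mathcal A$ is a Laplacian algebra.*

**PROOF.** Let $q\in\mathcal A$. For regular $x$, Proposition 1 and continuity show that $\nabla q$ maps $\mathcal C(x)$ into itself. The symmetric matrix $\nabla^2q(x)$ therefore preserves both $\mathcal C(x)$ and $\mathcal C(x)^\perp$. We show that its trace on each is constant along a horizontal curve $x(t)$.

Write $\mathcal C_t=\mathcal C(x(t))$ and $\Pi=\Pi(x(t))$, and solve

$$\dot O=(\dot\Pi\Pi-\Pi\dot\Pi)O,\qquad O(0)=I.$$

Then $O(t)$ is orthogonal and maps $\mathcal C_0$ onto $\mathcal C_t$. Since $\Pi\dot\Pi\Pi=0$, the curve $y(t)=O(t)y$, for $y\in\mathcal C_0$, satisfies $\dot y=\dot\Pi y\perp\mathcal C_t$. Differentiating $\Pi x=x$ shows that $x(t)$ solves the same equation, so $x(t)=O(t)x(0)$.

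Because $\nabla q(y(t))\in\mathcal C_t$, we have $q(O(t)y)=q(y)$ on $\mathcal C_0$. Thus the trace of $\nabla^2q(x(t))$ on $\mathcal C_t$ is constant. Moreover,

$$\nabla q(O(t)y)=O(t)\nabla q(y),\qquad \mathcal C(O(t)y)=O(t)\mathcal C(y),\qquad y\in\mathcal C_0. \tag{A.1}$$

The second identity follows by applying the first to the $M_{\ell j}$.

Now let $x$ be regular, and let $z\perp\mathcal C(x)$ be an eigenvector of $\nabla^2q(x)$ with eigenvalue $\lambda\ne0$. Put $N(y)=y-\nabla q(y)/\lambda$. We claim that $N(x)$ is singular. Otherwise $N(y)$ is a regular point of $\mathcal C(y)$ for all $y$ near $x$, and so $\Pi(N(y))=\Pi(y)$. As $\partial_zN(x)=0$, this gives $\partial_z\Pi(x)=0$. But differentiating $\Pi(y)y=y$ gives $\{\partial_z\Pi(x)\}x=z\neq0$, a contradiction.

By the claim and (A.1), each nonzero eigenvalue $\lambda$ of $\nabla^2q(x(t))$ on $\mathcal C_t^\perp$ makes $x(0)-\nabla q(x(0))/\lambda$ singular. The singular set is algebraic and omits $x(0)$, so only finitely many $\lambda$ have this property. The trace on $\mathcal C_t^\perp$ is thus continuous in $t$ and takes finitely many values, so it is constant. Hence $\Delta q\in\mathcal A$. □

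The following lemma is close to the averaging results of Lytchak and Radeschi (2018).

**LEMMA 2.** *Let $\mathcal B$ be a Laplacian algebra, and suppose that $\int e^{c|y|}|\sigma(y)|\,dy<\infty$ for some $c>0$. Then $\sigma$ is basic if and only if all the polynomials $w\mapsto\int(w^Ty)^j\sigma(y)\,dy$ lie in $\mathcal B$.*

**PROOF.** The identity $\Delta(|x|^2q)-|x|^2\Delta q=2kq+4x^T\nabla q$ shows that $\mathcal B$ contains the homogeneous parts of its members. Write a homogeneous member as $\sum_i|x|^{2i}h_i$ with harmonic $h_i$. A suitable power of $\Delta$ gives a nonzero multiple of the last $h_i$. Subtracting that term and repeating shows that every $h_i\in\mathcal B$.

Let $\mathcal N$ be the set of homogeneous harmonic polynomials orthogonal to $\mathcal B$ on the unit sphere $S$. By the preceding paragraph, a homogeneous polynomial lies in $\mathcal B$ exactly when it is orthogonal to $\mathcal N$ on $S$.

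For a harmonic $h$ of degree $d$, the Funk–Hecke formula gives

$$\int_S(w^Ty)^jh(w)\,dw=c_{jd}|y|^{j-d}h(y),$$

where $c_{jd}\ne0$ exactly when $j-d\in\{0,2,4,\dots\}$. The moment condition in the lemma is therefore equivalent to

$$\int|y|^{2i}h(y)\sigma(y)\,dy=0\qquad\text{for all }i\ge0,\ h\in\mathcal N.$$

A signed measure on $(0,\infty)$ with an exponential moment is determined by its even moments. So the condition holds if and only if, for almost every $s>0$, the function $\sigma(s\,\cdot)$ is orthogonal to $\mathcal N$ on $S$.

If this orthogonality holds, all spherical harmonic components of $\sigma(s\,\cdot)$ lie in $\mathcal B$. Their Abel sums are measurable functions of the radius and of members of $\mathcal B$, and they converge to $\sigma$ almost everywhere. Thus $\sigma$ is basic. Conversely, if $\sigma$ is basic, the monotone class theorem places $\sigma(s\,\cdot)$ in the $L^1(S)$ closure of $\mathcal B$ for almost every $s$. It is then orthogonal to $\mathcal N$. □

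**PROOF OF THEOREM 1.** By Proposition 1, both (i) and (ii) say that $m<k$. The functions $\rho$ and $\rho f$ have exponential moments, and their moment polynomials are the $M_{\ell j}$. By Lemmas 1 and 2, both are basic for $\mathcal A$. If $m<k$, the spaces $\mathcal C(x)$ with $x$ regular are sections of $\mathcal A$, which gives (iii).

Conversely, suppose that (iii) holds with an algebra $\mathcal B$. By Lemma 2, every $M_{\ell j}$ lies in $\mathcal B$. Any section containing $x$ therefore contains $\mathcal C(x)$, which gives (ii). □

**PROOF OF THEOREM 2.** Since $\rho$ and $\rho f$ are basic for $\mathcal A$, the function $f$ agrees almost everywhere on $D$ with a function that is constant on horizontal curves. The local flow $\phi_t$ of $(I-\Pi(x))z$ on the regular part of $D$ preserves null sets. Hence $f\circ\phi_t=f$ almost everywhere, and by continuity wherever the flow is defined. Differentiating gives $\nabla f(y)\in\mathcal C(y)$ at each regular $y\in D$. The last assertion of Proposition 1 and the continuity of $\nabla f$ complete the proof. □

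**PROOF OF COROLLARY 1.** Let $c$ be the slope of a piece whose interior meets $\{\rho>0\}$. By Theorem 2, $(I-\Pi(x))c=0$ on a nonempty open set. By Proposition 1 this extends to every regular $x$. These slopes span $\mathbb R^k$. Otherwise $f$ would be constant along some direction throughout the convex set $\{\rho>0\}$, and the CMS would be smaller than $\mathcal S(\gamma)$. □

The next lemma is an infinite-dimensional form of an observation of Flanders (1962) about matrices of maximal rank in a linear family.

**LEMMA 3.** *Let $A(\theta)$, $\theta\in\mathbb R^k$, be a polynomial family of bounded self-adjoint operators on a separable Hilbert space. For almost every $\theta$, the derivative $\partial_iA(\theta)$ maps $\ker A(\theta)$ into the closure of the range of $A(\theta)$.*

**PROOF.** Let $E$ be the set of pairs $(\theta,z)$ with $A(\theta)z=0$ and $\langle\partial_iA(\theta)z,z\rangle\ne0$. For two such pairs, self-adjointness and the mean value theorem give

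$$0=\langle\{A(\theta')-A(\theta)\}z,z'\rangle=\sum_l(\theta_l'-\theta_l)\langle\partial_lA(\theta^*)z,z'\rangle$$

for some $\theta^*$ between $\theta$ and $\theta'$. When both pairs are close to a given point of $E$, the $i$th inner product is bounded away from zero and the others are bounded. The corresponding values of $\theta$ thus lie on the graph of a Lipschitz function of $k-1$ variables, which is a null set.

By separability, countably many such neighborhoods cover $E$. So for almost every $\theta$ the quadratic form of $\partial_iA(\theta)$ vanishes on $\ker A(\theta)$. By polarization, $\partial_iA(\theta)$ maps this kernel into its orthogonal complement, which is the closure of the range. □

**PROOF OF PROPOSITION 2.** Compact operators have separable ranges. The smallest stable subspace containing $\mathcal S(a,\gamma)$ is therefore separable, and we may replace $\mathcal H$ by it.

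Let $\mathcal W(\theta)$ be the smallest stable subspace containing $h(\theta)=a+\gamma\theta$. Let $\mathcal P$ be the vector space of polynomial maps $\xi:\mathbb R^k\to\mathcal H$ with $\xi(\theta)\in\mathcal W(\theta)$ for almost every $\theta$. We claim that, for every $\Phi\in\mathcal F$, every $\xi\in\mathcal P$ and every multi-index $\nu$,

$$\operatorname{range}\,\partial_\theta^\nu\{\nabla^2\Phi(\xi(\theta))\}\subseteq\mathcal W(\theta)\quad\text{for almost every }\theta. \tag{A.2}$$

For $\nu=0$ this is stability. Suppose that it holds for all orders below $|\nu|$, and write $\partial^\nu=\partial_i\partial^\mu$. Put $A=\partial^\mu\{\nabla^2\Phi(\xi)\}$ and $B=\partial_iA$. By the Leibniz rule and the induction hypothesis,

$$\partial^\nu\{\nabla\Phi(\xi)\}=\partial^\mu\{\nabla^2\Phi(\xi)\,\partial_i\xi\}\in\mathcal P.$$

Apply this to $\xi+sw$, where $w\in\mathcal P$, and take the coefficient of $s$. This gives $\partial^\nu\{\nabla^2\Phi(\xi)w\}\in\mathcal P$. In its Leibniz expansion, every term other than $Bw$ lies in $\mathcal P$ by the induction hypothesis. Hence

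$$Bw\in\mathcal P\qquad\text{for every }w\in\mathcal P.$$

For each fixed $y\in\mathcal H$ we have $Ay\in\mathcal P$, and therefore $BAy\in\mathcal P$. Let $y$ run over a countable dense set. For almost every $\theta$, the closure $\mathcal R$ of the range of $A(\theta)$ then satisfies $\mathcal R\subseteq\mathcal W(\theta)$ and $B(\theta)\mathcal R\subseteq\mathcal W(\theta)$. By Lemma 3, also $B(\theta)\mathcal R^\perp\subseteq\mathcal R$ for almost every $\theta$. This proves (A.2).

Let $\mathcal G$ be the set of vectors that belong to $\mathcal W(\theta)$ for almost every $\theta$. It is a closed subspace, and separability gives (i).

Fix $\theta'$ and expand the polynomial $\nabla^2\Phi(\xi(\theta'))$ about $\theta$. By (A.2), its range lies in $\mathcal W(\theta)$ for almost every $\theta$, and hence in $\mathcal G$. Take $\xi=g+sh$ with $g\in\mathcal G$ and $s\in\mathbb R$. The vectors $g+sh(\theta')$ are dense in $\mathcal V$, so $\nabla^2\Phi(x)$ has range in $\mathcal G$ for every $x\in\mathcal V$.

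It follows that $\nabla\Phi(x)\in\mathcal G$ on $\mathcal V$. For degree at least two this is Euler's identity, and for degree one the gradient lies in every stable subspace. Thus $\Phi$ is constant on the segment from $P_{\mathcal G}x$ to $x$, which proves (ii). □

**LEMMA 4.** *Assume* D.1 *and* D.2. *There are numbers $c_j(T)$, depending only on $j,T,K,\omega$ and tending to zero as $T\to\infty$ for each $j$, with the following property. For $T\ge T_0(K)$, $n\ge C(T,K)p$ and any fixed $\delta_0$, with probability at least $1-1/T$,*

$$|Q_{\mathcal W_t}b(F)|+\|Q_{\mathcal W_t}H(F)\|\le c_j(T) \tag{A.3}$$

*for all $1\le t\le T$ and all $F=Y^\ell(w^T\mathbf Z)^j$ with $\ell\in\{0,1\}$, $j\le T$, $w\in\mathcal W_{t-1}$ and $|w|\le1$.*

**PROOF.** For square integrable $F$, we have $|b(F)|+\|H(F)\|\le C_K\|F\|_{L^2}$. If $P$ is a projection of rank $s$, then D.2 gives $|\operatorname{tr}PH(F)|/s\le\|F\|_{L^2}\,\omega(s)^{1/2}$. Applying this to the eigenvectors at either end of the spectrum shows that the $2s$th singular value satisfies

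$$\sigma_{2s}(H(F))\le\|F\|_{L^2}\,\omega(s)^{1/2}. \tag{A.4}$$

By D.1, the variable $F$ in (A.3) is bounded in $L^3$ and is a Lipschitz function of $w$ in $L^2$, with constants depending only on $j$ and $K$. Also, $\Pr(|\mathbf Z|^2>Tp)\le1/T$. So the truncated variable $F'$ at the nearest net point satisfies $\|F-F'\|_{L^2}\le C_{j,K}T^{-1/6}$.

Condition on the earlier batches, and let $N$ be the batch size. Then $\mathrm E|\hat b(F')-b(F')|^2\le T^2p/N$. For the matrices we use the following result of Tikhomirov (2018). Suppose that $X_1,\dots,X_N$, with $N\ge2p$, are independent copies of a centered vector with identity covariance whose unit projections have fourth moments at most $B$. Then, with probability at least $1-1/p$,

$$\Big\|N^{-1}\sum_i X_iX_i^T-I\Big\|\le C_0\Big\{N^{-1}\max_i|X_i|^2+(Bp/N)^{1/2}\log^4(N/p)\Big\},$$

where $C_0$ is universal.

Let $J$ be the indicator of $|\mathbf Z|^2\le Tp$, and write $F'=J(F'+2T)-2TJ$. For large $T$, we have $\mathrm E(J\mathbf Z\mathbf Z^T)\succeq I/2$. Each of $\{J(F'+2T)\}^{1/2}\mathbf Z$ and $(2TJ)^{1/2}\mathbf Z$, multiplied by an independent random sign and standardized, then has fourth moments bounded in terms of $K$ and squared length at most $6Tp$.

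Hence the errors of $\hat b(F')$ and $\hat H(F')$ are at most $1/T$, with any prescribed probability less than one, once $N/p$ is large. For the boundedly many $p$ at which $1/p$ is too large a failure probability, Chebyshev's inequality in the Frobenius norm gives the same conclusion. The number of variables $F'$ is bounded in terms of $T$, so a union bound applies.

Finally, by step 4 and Weyl's inequality,

$$\|Q_{\mathcal W_t}H(F)\|\le\sigma_{2T}(H(F))+2\|\hat H(F')-H(F)\|,\qquad |Q_{\mathcal W_t}b(F)|\le|\hat b(F')-b(F)|.$$

Together with (A.4), these bounds prove (A.3). □

**PROOF OF THEOREM 3.** Call a chain $\mathcal W_0\subseteq\dots\subseteq\mathcal W_T$ *accurate* if it satisfies (A.3). Call $\theta$ *bad* if (i) or (ii) fails for some accurate chain with $|Q_{\mathcal W_0}(a+\gamma\theta)|\le1/T$. By Lemma 4, it suffices to show that for all large $T$ the bad set has outer $\pi$-measure at most $\varepsilon$, uniformly over regressions, $a$ and $\gamma$.

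Suppose instead that there is a counterexample $(Y_T,\mathbf Z_T,a_T,\gamma_T)$, in dimension $p_T$, for each $T$ in an infinite set.

*Step 1: a limiting space.* Fix a free ultrafilter on that set. We write Lim for limits along it, and say that a property holds for *most* $T$ if it holds on a member of the ultrafilter. Bounded sequences $x=(x_T)$ with $x_T\in\mathbb R^{p_T}$, taken modulo sequences of norm zero for the inner product $\operatorname{Lim}x_T^Ty_T$, form a Hilbert space $\mathcal H$. The sequences $a_T$ and $\gamma_T$ define $a$ and $\gamma$ in this space.

By D.1, the homogeneous terms of (4.1) of any fixed degree are uniformly bounded on unit balls. Their limits form a countable family $\mathcal F$ of continuous polynomials on $\mathcal H$. In finite dimensions,

$$\nabla\Phi^F(x)=\mathrm E\{Fe^{x^T\mathbf Z-|x|^2/2}(\mathbf Z-x)\},$$

$$\nabla^2\Phi^F(x)=\mathrm E[Fe^{x^T\mathbf Z-|x|^2/2}\{(\mathbf Z-x)(\mathbf Z-x)^T-I\}].$$

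Put $b_i=b(F(x^T\mathbf Z)^i)$ and $H_i=H(F(x^T\mathbf Z)^i)$. Each homogeneous term of the gradient is a finite combination of $x$ and the $b_i$. Each homogeneous term of the Hessian is a finite combination of

$$H_i,\qquad xb_i^T+b_ix^T,\qquad xx^T. \tag{A.5}$$

The coefficients are bounded when $x$ is. By (A.4), these Hessians are approximable in norm by matrices of bounded rank, uniformly in $T$. Their limits are therefore compact, and Proposition 2 supplies a subspace $\mathcal G$.

*Step 2: the chains capture $\mathcal G$.* Choose a compact set of $\pi$-probability greater than $1-\varepsilon$ on which Proposition 2(i) holds. For each $T$ it contains a bad point $\theta_T$, with an accurate chain $(\mathcal W_{t,T})$ for which (i) or (ii) fails. The point $\theta=\operatorname{Lim}\theta_T$ lies in the same compact set.

Let $\mathcal W^{(t)}\subseteq\mathcal H$ consist of the vectors represented by sequences $x_T\in\mathcal W_{t,T}$. Then $a+\gamma\theta\in\mathcal W^{(0)}$. By (A.3) and (A.5), the gradients and Hessian ranges at points of $\mathcal W^{(t-1)}$ lie in $\mathcal W^{(t)}$. The closure of $\bigcup_t\mathcal W^{(t)}$ is therefore stable and contains $\mathcal G$. In particular, every vector of $\mathcal G$ is represented by a sequence in the output spaces $\mathcal W_{T,T}$.

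*Step 3: the missing part is irrelevant.* Put $\gamma'=P_{\mathcal G}\gamma$ and $\gamma''=\gamma-\gamma'$. Represent $\gamma'$ by matrices $\gamma_T'$ with columns in $\mathcal W_{T,T}$ and $\|\gamma_T'\|\le1$, and put $\gamma_T''=\gamma_T-\gamma_T'$. Along the ultrafilter, $(Y_T,\gamma_T'^T\mathbf Z_T,\gamma_T''^T\mathbf Z_T)$ converges in law to some $(Y,\mathbf U',\mathbf U'')$. Write $\mathbf U=\mathbf U'+\mathbf U''$. Condition D.1 gives the uniform integrability needed for all expectations below.

Apply Proposition 2(ii) at $\gamma's+\gamma''t$ and sum over degrees. For small $s,t\in\mathbb R^k$ and $F=1,Y$,

$$\mathrm E(Fe^{s^T\mathbf U'+t^T\mathbf U''})=\mathrm E(Fe^{s^T\mathbf U'})\,e^{|\gamma''t|^2/2}.$$

The case $F=1$ shows that $\mathbf U''$ is centered normal and independent of $\mathbf U'$. The case $F=Y$, with the uniqueness of Laplace transforms of signed measures, gives $\mathrm E(Y|\mathbf U',\mathbf U'')=\mathrm E(Y|\mathbf U')$.

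Choose $L$-Lipschitz functions $g_T$ on $\mathbb R^k$ for which $g_T(\gamma_T^T\mathbf Z_T)$ has risk within $1/T$ of $R_L(\mathcal S(\gamma_T))$. Take $g_T=f_T$ whenever D.3 holds. The risks are bounded, so the values $g_T(0)$ are bounded, and $g=\operatorname{Lim}g_T$ exists locally uniformly. The function $\bar g(y)=\mathrm Eg(y+\mathbf U'')$ is $L$-Lipschitz, and the preceding paragraph gives

$$\mathrm E\{Y-g(\mathbf U)\}^2=\mathrm E\{Y-\bar g(\mathbf U')\}^2+\mathrm E\{g(\mathbf U)-\bar g(\mathbf U')\}^2. \tag{A.6}$$

Hence $\operatorname{Lim}R_L(\mathcal S(\gamma_T'))\le\operatorname{Lim}R_L(\mathcal S(\gamma_T))$, and (i) holds for most $T$.

*Step 4: under* D.3 *nothing is missing.* It must then be (ii) that fails for most $T$. Thus D.3 holds for most $T$, and $\gamma''\ne0$. The conditional mean $f_T$ minimizes the risk, so the left side of (A.6) is at most the first term on the right. Therefore $g(\mathbf U'+\mathbf U'')=\bar g(\mathbf U')$ almost surely.

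Let $\mathcal R\ne\{0\}$ be the range of $\mathrm{Var}(\mathbf U'')$. By independence, normality and continuity, $g$ is almost surely constant on $\mathbf U'+\mathcal R$. For a unit vector $e\in\mathcal R$ this gives $g(\mathbf U)=g(\mathbf U-ee^T\mathbf U)$ almost surely. With $\mathbf U_T=\gamma_T^T\mathbf Z_T$, it follows that

$$\operatorname{Lim}\mathrm E\{f_T(\mathbf U_T)-f_T(\mathbf U_T-ee^T\mathbf U_T)\}^2=0.$$

This contradicts D.3. □

**PROOF OF COROLLARY 2.** We may assume $\varepsilon<1$. We first show that there is an $\varepsilon'>0$, free of $p$, such that $\dim\mathcal S\le k$ and $R_L(\mathcal S)\le R_L(\mathcal S(\gamma))+\varepsilon'$ imply $\|Q_{\mathcal S}\gamma\|\le\varepsilon$. The last inequality forces $\dim\mathcal S=k$ and $\|P_{\mathcal S}-\gamma\gamma^T\|\le\varepsilon$.

The excess risk of $g(P_{\mathcal S}\mathbf Z)$ is $\mathrm E\{f(\mathbf U)-g(P_{\mathcal S}\mathbf Z)\}^2$, which involves a marginal of dimension at most $2k$. Standardized log-concave laws of fixed dimension form a weakly compact set. If no $\varepsilon'$ existed, we would obtain a log-concave limit with $f(\gamma^Tz)=g(P_{\mathcal S}z)$ on the interior of its support, together with a vector $z_0\perp\mathcal S$ for which $\gamma^Tz_0\ne0$.

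Then $f$ is constant in the direction $e=\gamma^Tz_0/|\gamma^Tz_0|$ on the convex interior of the support of $\mathbf U$. So $f(\mathbf U)$ is a function of $\mathbf U-ee^T\mathbf U$. Approximating this function in $L^2$ by a bounded continuous one contradicts D.3 along the sequence.

Now apply Theorem 3(i) with accuracy $\min(\varepsilon,\varepsilon')/4$. Consider the functions $g(B^Tz)$, where $B$ is an orthonormal frame of at most $k$ vectors in $\widehat{\mathcal W}$, $g$ is $L$-Lipschitz, and $|g(0)|$ is at most a sufficiently large constant. Discretize the frames, and discretize the functions uniformly on a large ball. By D.1, this gives an arbitrarily fine $L^2$ net whose size is free of $p$. By Chebyshev's inequality, a fresh batch of sufficiently large constant size estimates all of its risks accurately, with probability at least $1-\varepsilon/2$. The empirical minimizer then has excess risk at most $\varepsilon'$. □

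**PROOF OF COROLLARY 3.** Restrict $\theta$ to a bounded set of large $\pi$-probability, and enlarge $K$ so that $Y_\theta$ satisfies D.1 there. Put $a=\mathrm E(Y\mathbf Z)$ and $h=a+\gamma\theta$. When $n/p$ is large, $|\delta_0-h|\le1/T$ with probability at least $1-1/T$. The residual

$$r=Y-a^T\mathbf Z=Y_\theta-h^T\mathbf Z$$

does not depend on $\theta$.

Repeat the proof of Theorem 3, constructing $\mathcal F$ and $\mathcal G$ from $F=1,r$. We have $r(w^T\mathbf Z)^j=Y_\theta(w^T\mathbf Z)^j-(h^T\mathbf Z)(w^T\mathbf Z)^j$, and the last term is a fixed linear combination of powers $\{(w+sh)^T\mathbf Z\}^{j+1}$. Since $h\in\mathcal W^{(0)}$, chains that are accurate for $Y_{\theta_T}$ again give a stable subspace in Step 2. It contains $\mathcal G_\theta=\mathcal G+\mathcal S(h)$.

Finally, degree by degree,

$$\Phi^{Y_\theta}(x)=\Phi^r(x)+\partial_h\Phi^1(x)+\langle h,x\rangle\Phi^1(x).$$

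On $\mathcal V$, the right side depends on $x$ only through $P_{\mathcal G_\theta}x$, and so does $\Phi^1$. Steps 3 and 4 therefore apply to $Y_\theta$ with $\mathcal G_\theta$ in place of $\mathcal G$. □
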